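\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title[Time Reversal Estimator for AR($p$) Model]{Time reversal estimator for an AR($p$) model driven by a reversible non-Gaussian noise with unknown memory}
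\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a stable autoregression whose stationary noise has an unknown law and an unknown covariance function. The noise is assumed to have finite variance, to be time reversible, and to be a function of a stationary sequence with trivial remote past. We show that the law of the stationary solution determines the coefficients if and only if the noise is not Gaussian. In that case the estimator which makes the residuals as reversible as possible, over a compact set of stable parameters, is strongly consistent. At interior points it is asymptotically normal at the rate $\sqrt n$ for two classes of noises in which correlations may decay arbitrarily slowly. They contain every square integrable non-affine function $G(Z_t)$ of a Gaussian sequence with covariance $L(k)k^{2H-2}$, where $L$ is slowly varying in Zygmund's sense. The whole range $H\in(\frac12,1)$ is covered, and none of $G$, $L$, $H$ has to be known or estimated.
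\end{abstract}

\maketitle

\section{Introduction}

Consider the autoregressive process generated by a stationary noise $\xi=(\xi_t,t\in\Z)$:
\begin{equation}\label{model}
X_t=\theta_1X_{t-1}+\dots+\theta_pX_{t-p}+\xi_t,\quad t\ge1,
\end{equation}
with $X_t=0$ for $t\le0$. The problem is to estimate $\theta=(\theta_1,\dots,\theta_p)$ from $X_1,\dots,X_n$. Least squares solves it for martingale difference noises \cite{LW}, but is in general inconsistent when the noise is correlated. For a Gaussian noise with known covariance, the maximum likelihood estimator is analysed in \cite{BCK,Sol}. Chen, Tian and Li \cite{CTL} take $p=1$ and a Gaussian noise with known covariance
\begin{equation}\label{cov}
\rho(k)=L(k)k^{2H-2},\quad k\ge1,\qquad H\in\Big(\frac12,1\Big),
\end{equation}
where $L>0$ is slowly varying in Zygmund's sense. They invert the second moment of the process and obtain asymptotic normality for $H<\frac34$; a non-zero mean is added in \cite{Lu}. For $H>\frac34$ sample second moments converge more slowly and have non-normal limits \cite{DM,Taq}. Likelihood methods apply when the covariance is known up to finitely many parameters \cite{FT,Dah,TYZ}, although the Whittle estimator may lose the rate $\sqrt n$ for nonlinear functions of a long memory Gaussian sequence \cite{GT}.

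Each of these methods for correlated noise needs a model for its covariance. For a Gaussian noise some such information is indispensable, because any autoregressive factor can be absorbed in the spectral density of the noise. We show that within a large class of noises, which contains the usual long memory noises $G(Z_t)$, the Gaussian case is the only one with this defect. The starting point is that $G(Z_t)$ has the same law forwards and backwards in time, whatever $G$ and the covariance of $Z$ may be, while the recursion \eqref{model} has a direction.

We say that a stationary sequence $\varepsilon$, with values in a standard Borel space, has \emph{trivial remote past} if $\bigcap_t\sigma(\varepsilon_s,s\le t)$ is trivial. The basic assumption is the following.

\begin{hypo}\label{H1}
The noise $\xi$ is strictly stationary, $\E\xi_0^2<\infty$, and
\begin{enumerate}
\item[(i)] $\xi$ is reversible: $(\xi_{-t},t\in\Z)$ has the same law as $(\xi_t,t\in\Z)$;
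\item[(ii)] $\xi$ is regular: it has the same law as $\big(f((\varepsilon_{t+j})_{j\in\Z}),\,t\in\Z\big)$ for some measurable $f$ and some stationary sequence $\varepsilon$ with trivial remote past.
\end{enumerate}
\end{hypo}

Condition (ii) holds for all two-sided functions of an i.i.d.\ sequence and for all strongly mixing sequences. It imposes no rate of decay on the correlations. The mean and the variance of the noise are arbitrary. For the limit distribution we use a more specific assumption, which implies Hypothesis~\ref{H1} (Lemma~\ref{basic}).

\begin{hypo}\label{H2}
We have $\xi_t=G(Z_t)$, where $G$ is measurable, $\E\xi_0^2<\infty$, and one of the following holds.
\begin{enumerate}
\item[(a)] $Z_t=(Z_{t,1},\dots,Z_{t,d})$, and the $d$ components are independent centered stationary Gaussian sequences of unit variance whose covariances $\rho_i$ satisfy
\begin{equation}\label{BV}
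\lim_{k\to\infty}\rho_i(k)=0,\qquad \sum_{k\in\Z}\abs{\rho_i(k+1)-\rho_i(k)}<\infty.
\end{equation}
\item[(b)] $Z$ is a stationary reversible Markov chain with trivial remote past.
\end{enumerate}
\end{hypo}

Let $B$ be the backward shift, $(Bx)_t=x_{t-1}$. Let $\mathcal A$ be the set of real power series $a$ with $a(0)=1$ which are analytic and have no zero in a neighborhood of the closed unit disc. Put
\[
a_\vartheta(z)=1-\vartheta_1z-\dots-\vartheta_pz^p,\qquad \Theta=\{\vartheta\in\R^p: a_\vartheta\in\mathcal A\}.
\]
Throughout, $\theta$ belongs to a given compact set $K\subset\Theta$. The stationary solution of the recursion \eqref{model} is $Y=a_\theta(B)^{-1}\xi$. The difference $X-Y$ solves the homogeneous recursion, so
\begin{equation}\label{transient}
\abs{X_t-Y_t}\le\zeta\beta^t,\quad t>-p,
\end{equation}
for some $\beta\in(0,1)$ and some finite random variable $\zeta$.

For a sequence $x$ write $x_t^{(k)}=(x_{t+1},\dots,x_{t+k})$, and let $J(x_1,\dots,x_k)=(x_k,\dots,x_1)$. With the residuals $e_t=e_t(\vartheta)=X_t-\sum_{j=1}^p\vartheta_jX_{t-j}$, define
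\begin{equation}\label{Q}
Q_n(\vartheta)=\frac1{n^2}\sum_{k=2}^n\frac1{k!}\sum_{s,t=0}^{n-k}
\Big[\exp\Big(-\tfrac12\abs{e_s^{(k)}-e_t^{(k)}}^2\Big)-\exp\Big(-\tfrac12\abs{e_s^{(k)}-Je_t^{(k)}}^2\Big)\Big].
\end{equation}
This is a squared distance between the empirical laws of the residuals read forwards and backwards. The \emph{time reversal estimator} is any measurable choice of
\begin{equation}\label{estimator}
\hat\theta_n\in\operatorname*{arg\,min}_{\vartheta\in K}Q_n(\vartheta).
\end{equation}

Our results are the four theorems below. The word ``Gaussian'' always refers to the law of the whole sequence, and constant sequences count as Gaussian.

\begin{thm}\label{ident}
Let $\xi$ satisfy Hypothesis~\ref{H1}, let $a,b\in\mathcal A$, and let $Y=a(B)^{-1}\xi$.
\begin{enumerate}
\item If $\xi$ is not Gaussian, then $b(B)Y$ is reversible only when $b=a$.
\item If $\xi$ is Gaussian, then $b(B)Y$ satisfies Hypothesis~\ref{H1} for every $b$.
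\end{enumerate}
Thus, when the noise is only known to satisfy Hypothesis~\ref{H1}, the law of the stationary solution of \eqref{model} determines $\theta$ if and only if the noise is not Gaussian.
\end{thm}

Since $\mathcal A$ contains all causal invertible ARMA filters, the theorem also identifies such a filter when its orders are unknown.

\begin{thm}\label{consist}
If $\xi$ satisfies Hypothesis~\ref{H1} and is not Gaussian, then $\hat\theta_n\to\theta$ almost surely.
\end{thm}

\begin{thm}\label{normal}
If $\xi$ satisfies Hypothesis~\ref{H2} and is not Gaussian, and $\theta$ is an interior point of $K$, then
\begin{equation}\label{clt}
\sqrt n(\hat\theta_n-\theta)\xrightarrow{law}\mathcal N(0,\Sigma),
\end{equation}
where $\Sigma$ is the finite positive semidefinite matrix given in \eqref{Sigma}.
\end{thm}

No rank condition is assumed in Theorem~\ref{normal}. We prove that it follows from non-Gaussianity alone. For the covariances \eqref{cov} the results take the following form.

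\begin{thm}\label{long}
Let $Z$ be a centered stationary Gaussian sequence of unit variance with covariance \eqref{cov}, for any $H\in(\frac12,1)$. Let $\xi_t=G(Z_t)$ with $\E\xi_0^2<\infty$, and let $\theta$ be an interior point of $K$. If $G$ is not almost everywhere equal to an affine function, then $\hat\theta_n$ is strongly consistent and \eqref{clt} holds. If $G$ is affine, then every $\vartheta\in\Theta$ produces the same stationary solution with some noise satisfying Hypothesis~\ref{H2}(a).
\end{thm}

The last theorem gives confidence intervals by the grouping method of \cite{IM}. Fix $r\ge2$ and let $\ell=\lfloor n/r\rfloor$. For $1\le j\le r$, let $\hat\theta^{[j]}$ be the estimator \eqref{estimator} computed from the $\ell$ residuals $e_t(\vartheta)$, $(j-1)\ell<t\le j\ell$. Let $\bar\theta_i$ and $s_i^2$ be the sample mean and the unbiased sample variance of $\hat\theta_i^{[1]},\dots,\hat\theta_i^{[r]}$.

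\begin{thm}\label{student}
In the setting of Theorem~\ref{normal}, for every $i$ with $\Sigma_{ii}>0$ the statistic $\sqrt r(\bar\theta_i-\theta_i)/s_i$ converges in law to Student's distribution with $r-1$ degrees of freedom. The matrix $\Sigma$ is positive definite if Hypothesis~\ref{H2}(a) holds, the components of $Z$ have spectral densities bounded away from zero, and the support of the law of $\xi_0$ has an accumulation point in $\R$.
\end{thm}

\begin{rem}
For an i.i.d.\ noise, the irreversibility of non-Gaussian autoregressions is due to Weiss \cite{Wei}. See \cite{BD,Che} for general filters of an i.i.d.\ noise, and \cite{LR} for their estimation by higher order spectra. Theorem~\ref{ident} replaces independence by Hypothesis~\ref{H1}, so the noise may have any spectral density. Dependent inputs taking finitely many values are treated in \cite{GG} by a different method. For a fixed $k$, the distance in \eqref{Q} was introduced in \cite{DHTD} as a test of reversibility.

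Two ideas in the proofs also have precedents. The first is that a dispersive linear evolution drives a mixing initial law to a Gaussian one, as for harmonic crystals in \cite{DKS}. We combine it with a martingale approximation that needs no mixing rate, in the spirit of \cite{PW}. The second is that functionals which are odd under time reversal satisfy a central limit theorem. For reversible Markov processes this is due to \cite{DFGW}, building on \cite{KV}, and case (b) of Proposition~\ref{odd} adapts their result. Case (a) has no Markov structure, and it does not need the summability condition of Breuer and Major \cite{BM}.
\end{rem}

\begin{rem}
The structural assumptions in Theorem~\ref{ident} cannot be dropped. Without (i) nothing is identified, since $b(B)Y$ is always regular. The sequence $\cos(\lambda t+U)$, with $U$ uniform on $[0,2\pi]$ and $\lambda/\pi$ irrational, is ergodic and non-Gaussian, and all its filtered versions are reversible. So (ii) cannot be weakened to ergodicity.

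Nor can the analytic filters be replaced by smooth ones. Let $\xi$ be a symmetric moving average of non-Gaussian i.i.d.\ variables with spectrum in $[-1,1]$. Take a nonzero smooth function $\sum_{j\ge1}V_j\sin j\lambda$ that vanishes on $[-1,1]$. Then $\exp(\sum_jV_jB^j)\xi$ is again a symmetric moving average, hence reversible.
\end{rem}

\begin{rem}
The limit theorems hold for each fixed noise. We claim no uniformity as the noise approaches a Gaussian one, and we do not prove a Berry-Ess\'een bound.
\end{rem}

Here are some noises to which Theorems~\ref{consist} and~\ref{normal} apply.

\begin{ex}
Let $Z$ be a fractional Gaussian noise with $H>\frac12$, or a long memory Gaussian fractional ARIMA$(0,H-\frac12,0)$ sequence. Its covariance decreases to zero and its spectral density is bounded away from zero. We may take $\xi_t=e^{Z_t}$, $\xi_t=Z_t^2$, or $Z_t$ clipped at any positive level. In these three cases $\Sigma$ is positive definite. Discontinuous maps, such as the sign of $Z_t$, are also allowed in Theorem~\ref{normal}.
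\end{ex}

\begin{ex}
With the same $Z$, let $\xi_t=Z_t+\eta_t$, where $\eta$ is an independent i.i.d.\ non-Gaussian sequence of finite variance. This is Hypothesis~\ref{H2}(a) with $d=2$, and $\xi$ is non-Gaussian by Cram\'er's theorem.

This example shows that the rate $\sqrt n$ cannot be improved in general, for any $H$. Indeed, the Kullback-Leibler divergence between the standard logistic law and its translate by $x$ is at most $x^2/4$. For logistic $\eta$, the divergence between the laws of $(Z,X_1,\dots,X_n)$ under $\theta$ and $\vartheta$ is therefore $O(n\abs{\theta-\vartheta}^2)$.
\end{ex}

\begin{ex}
Let $Z$ be a stationary aperiodic Harris recurrent Metropolis-Hastings chain. Every square integrable $G(Z_t)$ with a non-normal marginal law is covered, however slowly the chain mixes.
\end{ex}

Below, $C$ denotes a finite constant which may change between occurrences. It never depends on $n$, and it depends on the block length $k$ only where $k$ is fixed.

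\section{Preliminary}

We collect the known results on which the proofs rely. The first is van der Corput's lemma \cite[Chapter V]{Zyg}.

\begin{thm}\label{vdc}
There is an absolute constant $C$ such that, if $\phi$ is a real $C^2$ function with $\abs{\phi''}\ge\tau>0$ on a compact interval $I$, then $\abs{\int_Ie^{i\phi(\lambda)}d\lambda}\le C\tau^{-1/2}$.
\end{thm}

The next statement is a special case of McLeish's theorem \cite{McL}.

\begin{thm}\label{mcleish}
Let $(\Delta_{N,t})$ be a martingale difference array with finite rows. If $\max_t\norm{\Delta_{N,t}}_\infty\to0$ and $\sum_t\Delta_{N,t}^2$ converges in probability to a constant $\sigma^2$, then $\sum_t\Delta_{N,t}\xrightarrow{law}\mathcal N(0,\sigma^2)$.
\end{thm}

We use Tur\'an's lemma in the form proved by Nazarov \cite{Naz}.

\begin{thm}\label{nazarov}
There is an absolute constant $C$ such that, for distinct integers $t_1,\dots,t_m$, complex numbers $c_1,\dots,c_m$, and any set $I\subset[-\pi,\pi]$ of Lebesgue measure $\abs I>0$,
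\[
\sum_{j=1}^m\abs{c_j}\le\Big(\frac C{\abs I}\Big)^{m-1}\sup_{\lambda\in I}\Big|\sum_{j=1}^mc_je^{it_j\lambda}\Big|.
\]
\end{thm}

For the diagram formula and the Wiener chaos expansion we refer to \cite{PT}.

\begin{thm}\label{diagram}
Consider $m\ge2$ Wick products of centered jointly Gaussian variables. Call a pairing of all their factors admissible if no pair lies within one product and the resulting graph, whose vertices are the $m$ products, is connected. The joint cumulant of the $m$ products is the sum, over admissible pairings, of the product of the covariances of the pairs.
\end{thm}

The last result is due to Kipnis and Varadhan \cite{KV}.

\begin{thm}\label{kv}
Let $Z$ be a stationary ergodic reversible Markov chain and let $\varphi(Z_0)$ be centered and square integrable. If $\Var(\sum_{t=1}^n\varphi(Z_t))=O(n)$, then $\sum_{t=1}^n\varphi(Z_t)$ differs by $o(\sqrt n)$ in $L^2$ from a martingale in the filtration of $Z$ whose increments are a fixed square integrable function of $(Z_{t-1},Z_t)$.
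\end{thm}

\section{Proofs of the Identifiability and the Strong Consistency}

Let $\mathcal V$ be the set of real power series $V(z)=\sum_{j\ge1}V_jz^j$ which are analytic in a neighborhood of the closed unit disc. For $V\in\mathcal V$ put
\[
V^\sharp(z)=V(z)-V(z^{-1}).
\]
The function $e^{V^\sharp}$ has summable real Laurent coefficients, has modulus one on the unit circle, and equals one at $z=1$. Hence the filter $e^{V^\sharp(B)}$ preserves the law of every stationary Gaussian sequence. The following converse does not use reversibility.

\begin{prop}\label{rigid}
Let $\xi$ be a regular stationary sequence with finite variance and let $V\in\mathcal V$, $V\neq0$. If $e^{V^\sharp(B)}\xi$ has the same law as $\xi$, then $\xi$ is Gaussian.
\end{prop}

\begin{proof}
Write $e^{NV^\sharp(z)}=\sum_{j\in\Z}c_{N,j}z^{-j}$ for $N\ge1$. Then
\[
c_{N,j}=\frac1{2\pi}\int_{-\pi}^\pi e^{i(N\phi(\lambda)+j\lambda)}d\lambda,\qquad \phi(\lambda)=2\sum_{l\ge1}V_l\sin l\lambda.
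\]
We have
\begin{equation}\label{coef}
\sum_jc_{N,j}c_{N,j+l}=\mathbf 1_{\{l=0\}},\qquad \mu_N:=\sup_j\abs{c_{N,j}}\to0.
\end{equation}
The first relation is Parseval's identity. For the second, $\phi''$ is real analytic and not identically zero, so it has finitely many zeros in $[-\pi,\pi]$. Remove open intervals of total length $\epsilon$ around them. Theorem~\ref{vdc} on the remaining intervals gives $\mu_N\le\epsilon+C_\epsilon N^{-1/2}$.

Realize $\xi$ on the canonical space of the sequence $\varepsilon$ in Hypothesis~\ref{H1}(ii). Let $T$ be the shift and $\cF_t=\sigma(\varepsilon_s,s\le t)$. For a centered $f\in L^2$ set $U_Nf=\sum_jc_{N,j}\,f\circ T^j$. We claim that
\begin{equation}\label{gaussianize}
U_Nf\xrightarrow{law}\mathcal N(0,\E f^2).
\end{equation}
By \eqref{coef}, $\norm{U_Nf}_2=\norm f_2$ for all $N$. It is therefore enough to prove \eqref{gaussianize} for a dense set of centered $f$.

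As the remote past is trivial, $\E[f\mid\cF_m]-\E[f\mid\cF_{-m-1}]\to f$ in $L^2$. So we may assume that
\[
f=\sum_{\abs l\le m}d_l\circ T^l,\qquad d_l\text{ is }\cF_0\text{-measurable},\quad\E[d_l\mid\cF_{-1}]=0.
\]
We may also assume that the $d_l$ are bounded, by truncating them and subtracting the conditional expectation given $\cF_{-1}$. Then
\[
U_Nf=\sum_{t\in\Z}\Delta_{N,t},\qquad\Delta_{N,t}=\sum_{\abs l\le m}c_{N,t-l}\,d_l\circ T^t,
\]
and the $\Delta_{N,t}$ are martingale differences bounded by $C\mu_N$.

Fix $l,l'$ and put $w_t=c_{N,t-l}c_{N,t-l'}$ and $g=d_ld_{l'}$. By \eqref{coef},
\[
\sum_tw_t=\mathbf 1_{\{l=l'\}},\qquad\sum_t\abs{w_t}\le1,\qquad\sup_t\abs{w_t}\le\mu_N^2.
\]
The covariance $R(j)=\Cov(g,g\circ T^j)$ is bounded in absolute value by $\norm g_2\norm{\E[g\mid\cF_{-\abs j}]-\E g}_2$, so it tends to zero. For every $j_0$,
\[
\Var\Big(\sum_tw_t\,g\circ T^t\Big)\le(2j_0+1)R(0)\mu_N^2+\sup_{\abs j>j_0}\abs{R(j)}.
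\]
Hence this variance tends to zero. Summing over $l,l'$, we get $\sum_t\Delta_{N,t}^2\to\sum_l\E d_l^2=\E f^2$ in $L^2$. Since $\sum_t\norm{\Delta_{N,t}}_\infty<\infty$, each row can be cut to a finite one with negligible error. Theorem~\ref{mcleish} now gives \eqref{gaussianize}.

Finally, let $f$ be a finite linear combination of the variables $\xi_t-\E\xi_0$. By iteration, $e^{NV^\sharp(B)}\xi$ has the law of $\xi$, and this filter fixes constants. So $U_Nf$ has the law of $f$ for every $N$, and $f$ is normal by \eqref{gaussianize}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ident}]
Since $b/a\in\mathcal A$, we can write $b/a=e^V$ with $V\in\mathcal V$. Then $b(B)Y=e^{V(B)}\xi$. The time reversal of this sequence is obtained by applying $e^{V(B^{-1})}$ to the time reversal of $\xi$, so it has the law of $e^{V(B^{-1})}\xi$.

Suppose that $b(B)Y$ is reversible. Then $e^{V(B)}\xi$ and $e^{V(B^{-1})}\xi$ have the same law. Applying $e^{-V(B^{-1})}$ to both, we see that $e^{V^\sharp(B)}\xi$ has the law of $\xi$. If $\xi$ is not Gaussian, Proposition~\ref{rigid} gives $V=0$, that is, $b=a$.

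If $\xi$ is Gaussian, then $b(B)Y$ is a real stationary Gaussian sequence and is thus reversible. It is regular because it is a filtered version of $\xi$.
\end{proof}

To study $Q_n$ we write it as a squared norm. Let $\gamma_k$ be the standard Gaussian measure on $\R^k$. Let $\cH$ be the real Hilbert space of sequences $g=(g_k)_{k\ge2}$ of complex functions $g_k\in L^2(\gamma_k)$ with inner product
\[
\ip g{g'}=\sum_{k\ge2}\frac1{k!}\operatorname{Re}\int g_k\overline{g_k'}\,d\gamma_k.
\]
Define $\Psi_k:\R^k\to L^2(\gamma_k)$ by $\Psi_k(x)(u)=e^{iu\cdot x}-e^{iu\cdot Jx}$. This map is continuously differentiable, $\Psi_k(Jx)=-\Psi_k(x)$, and
\begin{equation}\label{Psi}
\norm{\Psi_k(x)}\le2,\quad\norm{\Psi_k'(x)y}\le2\abs y,\quad\norm{\Psi_k'(x)y-\Psi_k'(x')y}\le4\abs{x-x'}\abs y.
\end{equation}
Let $M_n(\vartheta)\in\cH$ have the components
\[
M_n(\vartheta)_k=\frac1n\sum_{t=0}^{n-k}\Psi_k\big(e_t^{(k)}(\vartheta)\big),
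\]
which vanish for $k>n$. Since $\int e^{iu\cdot x}d\gamma_k(u)=e^{-\abs x^2/2}$, we have $Q_n=\frac12\norm{M_n}^2$.

Define $M(\vartheta)\in\cH$ and a linear map $D:\R^p\to\cH$ by
\begin{equation}\label{D}
M(\vartheta)_k=\E\,\Psi_k\big((a_\vartheta(B)Y)_0^{(k)}\big),\qquad(Dv)_k=-\E\big[\Psi_k'(\xi_0^{(k)})W_0^{(k)}\big],
\end{equation}
where $W_t=\sum_{j=1}^pv_jY_{t-j}$.

\begin{lem}\label{lln}
Under Hypothesis~\ref{H1}, the following holds almost surely: $M_n\to M$ uniformly on $K$, and $M_n'(\vartheta_n)\to D$ for every sequence $\vartheta_n\to\theta$.
\end{lem}

\begin{proof}
A regular sequence is ergodic. By \eqref{transient}, $m_n:=\frac1n\sum_{t=1}^nX_t^2$ converges almost surely to $\E Y_0^2$. Each time index lies in at most $k$ blocks of length $k$, so \eqref{Psi} and the Cauchy-Schwarz inequality give
\[
\norm{(M_n'(\vartheta)v)_k}\le2\sqrt{kp\,m_n}\,\abs v,\qquad
\norm{(M_n'(\vartheta)v-M_n'(\vartheta')v)_k}\le4kp\,m_n\abs v\abs{\vartheta-\vartheta'}.
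\]
Thus, almost surely, $M_n$ and $M_n'$ are Lipschitz uniformly in $n$.

For fixed $k$, $\vartheta$ and $v$, replacing $X$ by $Y$ changes $M_n(\vartheta)_k$ and $(M_n'(\theta)v)_k$ by $O(1/n)$ almost surely. This follows from \eqref{transient}, \eqref{Psi} and $e_t(\theta)=\xi_t$. The ergodic theorem for Hilbert space valued functions then shows that these components converge to $M(\vartheta)_k$ and $(Dv)_k$. By dominated convergence in $k$, $M_n(\vartheta)\to M(\vartheta)$ and $M_n'(\theta)\to D$ almost surely. The map $M$ is Lipschitz by \eqref{Psi}. We conclude by using a countable dense set of $\vartheta$ and the Lipschitz bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{consist}]
The function $M(\vartheta)_k$ is the difference of the characteristic functions of a block of $a_\vartheta(B)Y$ and of the reversed block. So $M(\vartheta)=0$ if and only if $a_\vartheta(B)Y$ is reversible. By Theorem~\ref{ident}, $\theta$ is the only zero of $M$ in $K$. Lemma~\ref{lln} gives, almost surely,
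\[
\norm{M(\hat\theta_n)}\le\norm{M_n(\hat\theta_n)}+o(1)\le\norm{M_n(\theta)}+o(1)\to0.
\]
Since $M$ is continuous and $K$ is compact, $\hat\theta_n\to\theta$.
\end{proof}

Proposition~\ref{rigid} also yields the rank condition needed in the next section.

\begin{lem}\label{rank}
If $\xi$ satisfies Hypothesis~\ref{H1} and is not Gaussian, then $D$ is injective.
\end{lem}

\begin{proof}
Suppose that $Dv=0$. In \eqref{D} we have $W=V(B)\xi$, where $V(z)=a_\theta(z)^{-1}\sum_{j=1}^pv_jz^j$ belongs to $\mathcal V$. The functions $(Dv)_k$ are continuous, so for all $k\ge2$ and $u\in\R^k$,
\[
\E\big[(u\cdot W_0^{(k)})e^{iu\cdot\xi_0^{(k)}}\big]=\E\big[(u\cdot JW_0^{(k)})e^{iu\cdot J\xi_0^{(k)}}\big].
\]
The sequence $\check\xi_t=\xi_{k+1-t}$ has the law of $\xi$. Moreover, $J\xi_0^{(k)}=\check\xi_0^{(k)}$ and $JW_0^{(k)}=(V(B^{-1})\check\xi)_0^{(k)}$. Writing $u\cdot x=\sum_tu_tx_t$ and using stationarity, we obtain
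\begin{equation}\label{infinitesimal}
\E\big[(u\cdot V^\sharp(B)\xi)\,e^{iu\cdot\xi}\big]=0
\end{equation}
for every finitely supported real sequence $u$. Both linear forms in \eqref{infinitesimal} are continuous maps from $\ell^1(\Z)$ to $L^2$, so \eqref{infinitesimal} holds for all $u\in\ell^1(\Z)$.

Fix a finitely supported $u$. For $s\in\R$, let $u(s)\in\ell^1(\Z)$ be its image under the transpose of the filter $e^{sV^\sharp(B)}$. The map $s\mapsto u\cdot e^{sV^\sharp(B)}\xi=u(s)\cdot\xi$ is differentiable in $L^2$, with derivative $u(s)\cdot V^\sharp(B)\xi$. By \eqref{infinitesimal}, $\E\exp(iu(s)\cdot\xi)$ does not depend on $s$. Hence $e^{V^\sharp(B)}\xi$ has the law of $\xi$. Proposition~\ref{rigid} gives $V=0$, and so $v=0$.
\end{proof}

\section{The Asymptotic Normality}

\begin{lem}\label{basic}
Hypothesis~\ref{H2} implies Hypothesis~\ref{H1}. In case (a) there is $\kappa\in(0,1)$ such that, for any $m$ distinct times $t_1,\dots,t_m$, the covariance matrix of $(Z_{t_1},\dots,Z_{t_m})$ has all its eigenvalues at least $\kappa^m$.
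\end{lem}

\begin{proof}
In both cases $Z$, and hence $\xi$, is reversible. In case (b) regularity is assumed. In case (a), let $\nu$ be the spectral measure of one component. By \eqref{BV}, the measure $(1-e^{i\lambda})\nu(d\lambda)$ has summable Fourier coefficients and $\nu(\{0\})=0$. So $\nu$ has a density $h$. The component then has the law of a two-sided moving average of i.i.d.\ normal variables, and $\xi$ is regular.

Choose $c>0$ such that $I_0=\{h\ge c\}$ has positive measure. Let $P(\lambda)=\sum_{j=1}^mc_je^{it_j\lambda}$. By Markov's inequality,
\[
\abs P^2\le\frac2{c\abs{I_0}}\int_{-\pi}^\pi\abs P^2h\,d\lambda
\]
on a subset of $I_0$ of measure at least $\abs{I_0}/2$. Theorem~\ref{nazarov} on this subset gives $\sum_j\abs{c_j}^2\le C^m\int\abs P^2h\,d\lambda$. This is the claim for one component, and the components are independent.
\end{proof}

Call a function $F$ of $k$ arguments \emph{odd} if $F\circ J=-F$. The next proposition shows that long memory does not slow down the averages of odd functions.

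\begin{prop}\label{odd}
Let $Z$ be as in Hypothesis~\ref{H2}. There is a constant $C_0$, depending only on the law of $Z$, with the following property. If $k\ge2$, $F$ is odd and $F_t=F(Z_t^{(k)})$ is square integrable, then $\E F_t=0$ and
\begin{equation}\label{varbound}
\E\Big(\sum_{t=1}^nF_t\Big)^2\le C_0^k\,n\,\E F_0^2,\quad n\ge1.
\end{equation}
Moreover, $\sigma^2=\lim_n\frac1n\E(\sum_{t=1}^nF_t)^2$ exists, and the finite-dimensional laws of $n^{-1/2}\sum_{1\le t\le ns}F_t$, $s\in[0,1]$, converge to those of $\sigma$ times a standard Brownian motion.
\end{prop}

\begin{proof}
By reversibility $F_0$ and $-F_0$ have the same law, so $\E F_0=0$.

\emph{Case (a): the variance.} Put
\[
\delta_k(t)=\sum_{\abs{s-t}\le k}\max_i\abs{\rho_i(s+1)-\rho_i(s)}.
\]
Then $\sum_t\delta_k(t)\le Ck$ by \eqref{BV}, and for $1\le j,j',l\le k$,
\begin{equation}\label{short}
\abs{\Cov(Z_{j,i}-Z_{j',i},\,Z_{t+l,i})}\le\delta_k(t).
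\end{equation}
Let $\fH_t\subset L^2$ be the span of the coordinates of $Z_t^{(k)}$, and let $A_t:\fH_t\to\fH_0$ be the orthogonal projection. The linear map $\mathsf J:Z_{j,i}\mapsto Z_{k+1-j,i}$ is an isometric involution of $\fH_0$.

Let $f_{q,t}\in\fH_t^{\otimes q}$, $q\ge1$, be the symmetric kernels in the chaos expansion of $F_t$, so that $\E F_0F_t=\sum_qq!\ip{f_{q,0}}{f_{q,t}}$. Since $F$ is odd, $\mathsf J^{\otimes q}f_{q,0}=-f_{q,0}$. Therefore
\[
2\abs{\ip{f_{q,0}}{f_{q,t}}}=\big|\ip{f_{q,0}}{(A_t^{\otimes q}-(\mathsf JA_t)^{\otimes q})f_{q,t}}\big|
\le q\norm{A_t}^{q-1}\norm{A_t-\mathsf JA_t}\,\norm{f_{q,0}}^2.
\]
We have $qx^{q-1}\le(1-x)^{-1}$ for $0\le x<1$. So, whenever $\norm{A_t}<1$,
\begin{equation}\label{covodd}
\abs{\E F_0F_t}\le\frac{\norm{A_t-\mathsf JA_t}}{2(1-\norm{A_t})}\,\E F_0^2.
\end{equation}

Let $t\ge k$ and let $x\in\fH_0$, $y\in\fH_t$ be unit vectors. The covariance matrix of a block has its eigenvalues in $[\kappa^k,k]$. Hence the coefficient vectors of $x$ and $y$ have squared lengths in $[k^{-1},\kappa^{-k}]$. The two blocks are disjoint, so Lemma~\ref{basic} and \eqref{short} give, respectively,
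\[
2-2\ip xy=\norm{x-y}^2\ge\frac{2\kappa^{2k}}k,\qquad\abs{\ip{x-\mathsf Jx}y}\le k\kappa^{-k}\delta_k(t).
\]
Thus $1-\norm{A_t}\ge\kappa^{2k}/k$ and $\norm{A_t-\mathsf JA_t}\le k\kappa^{-k}\delta_k(t)$. Using \eqref{covodd} for $\abs t\ge k$ and the Cauchy-Schwarz inequality for $\abs t<k$, we get
\begin{equation}\label{summable}
\sum_{t\in\Z}\abs{\E F_0F_t}\le(2k+Ck^3\kappa^{-3k})\,\E F_0^2\le C_0^k\,\E F_0^2.
\end{equation}
This proves \eqref{varbound} and shows that $\sigma^2=\sum_t\E F_0F_t$.

\emph{Case (a): the limit law.} Fix $k$ and a step function $w$ on $[0,1]$. By \eqref{summable}, the variance of $n^{-1/2}\sum_{t=1}^nw(t/n)F_t$ tends to $\sigma^2\int w^2$. We must show that this sum is asymptotically normal. Each chaos component of $F$ is odd, so by \eqref{summable} we may truncate the expansion and assume that $F$ is a polynomial. It then suffices to prove, for every $m\ge3$, that
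\begin{equation}\label{cumulant}
\sum_{t_1,\dots,t_m=1}^n\abs{\operatorname{cum}(F_{t_1},\dots,F_{t_m})}=o(n^{m/2}).
\end{equation}

Choose a basis of $\fH_0$ made of sums $Z_{j,i}+Z_{k+1-j,i}$ and differences $Z_{j,i}-Z_{k+1-j,i}$. As $F$ is odd, $F_0$ is a finite linear combination of Wick products of basis vectors, each containing an odd number of differences. By Theorem~\ref{diagram}, it is enough to bound the contribution of one admissible pairing.

Call an edge \emph{short} if at least one of its two factors is a difference. By \eqref{short}, the covariance on a short edge is a summable function of the time lag. The covariance on any edge is bounded and tends to zero with the lag. Each vertex is joined to another vertex by a short edge, so the short edges split the $m$ vertices into $c\le m/2$ connected components. In each component choose a root and a spanning tree of short edges. For fixed times of the roots, the sum over all other times is bounded. The contribution of the pairing is therefore $O(n^c)$, which suffices when $c<m/2$.

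If $c=m/2$, then $c\ge2$. The whole graph is connected, so some edge joins two different components. Choose its endpoints as the roots of those components. The covariance on this edge tends to zero, so the sum of its absolute value over the two root times is $o(n^2)$. The contribution is then $o(n^c)$, and \eqref{cumulant} follows.

\emph{Case (b).} Let $\mathsf P$ be the transition operator and $\varphi(Z_1)=\E[F_0\mid Z_1]$. Reversibility and oddness give $\E[F_0\mid Z_k]=-\varphi(Z_k)$. By the Markov property,
\[
\E F_0F_t=-\ip\varphi{\mathsf P^{t-k+1}\varphi},\quad t\ge k-1.
\]
For $n\ge k$ and $m=n-k+1$ it follows that
\[
\E\Big(\sum_{t=1}^nF_t\Big)^2+\E\Big(\sum_{t=1}^m\varphi(Z_t)\Big)^2+m\norm\varphi_2^2
=\sum_{\abs t\le k-2}(n-\abs t)\,\E F_0F_t\le2kn\,\E F_0^2.
\]
This proves \eqref{varbound}, which is trivial for $n<k$. It also shows that Theorem~\ref{kv} applies to $\varphi$.

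Let $\pi_s=\E[\,\cdot\mid Z_j,j\le s]-\E[\,\cdot\mid Z_j,j<s]$. Then $F_t-\varphi(Z_{t+1})=\sum_{j=2}^k\pi_{t+j}F_t$. The sum of these terms over $1\le t\le n$ differs by $O(1)$ in $L^2$ from the martingale $\sum_{s=1}^n\sum_{j=2}^k\pi_sF_{s-j}$. Altogether, $\sum_{t=1}^nF_t$ differs by $o(\sqrt n)$ in $L^2$ from a martingale with stationary ergodic square integrable increments. The invariance principle for such martingales \cite{Bil} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{normal}]
Recall that $e_t(\theta)=\xi_t=G(Z_t)$ for $t\ge1$. Apply \eqref{varbound} to the real and imaginary parts of $\Psi_k(\xi_t^{(k)})(u)$ and integrate in $u$. This gives
\begin{equation}\label{tight}
n\,\E\sum_{k>k_0}\frac1{k!}\norm{M_n(\theta)_k}^2\le4\sum_{k>k_0}\frac{C_0^k}{k!},\quad k_0\ge1.
\end{equation}
In particular $\sqrt n\norm{M_n(\theta)}$ is bounded in probability.

For $g\in\cH$, the functions $\Phi_k(x)=\operatorname{Re}\int\overline{g_k}\,\Psi_k(x)\,d\gamma_k$ are odd and bounded by $2\norm{g_k}$, and
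\begin{equation}\label{Sn}
S_n(g):=n\ip g{M_n(\theta)}=\sum_{k=2}^n\frac1{k!}\sum_{t=0}^{n-k}\Phi_k(\xi_t^{(k)}).
\end{equation}
The terms with $k\le k_0$ add up to $\sum_{t=1}^nF(\xi_t^{(k_0)})+O(1)$, where
\[
F(x_1,\dots,x_{k_0})=\sum_{k=2}^{k_0}\frac{\Phi_k(x_1,\dots,x_k)+\Phi_k(x_{k_0-k+1},\dots,x_{k_0})}{2\,k!}.
\]
This function is odd, so Proposition~\ref{odd} applies to it. By \eqref{tight}, the remaining terms divided by $\sqrt n$ tend to zero in $L^2$ as $k_0\to\infty$, uniformly in $n$. Consequently
\begin{equation}\label{Sclt}
\sigma^2(g):=\lim_{n\to\infty}\frac{\E S_n(g)^2}n\ \text{ exists, and }\ \frac{S_n(g)}{\sqrt n}\xrightarrow{law}\mathcal N(0,\sigma^2(g)).
\end{equation}

By Theorem~\ref{consist}, almost surely $\hat\theta_n$ is interior to $K$ for large $n$. Then $M_n'(\hat\theta_n)^*M_n(\hat\theta_n)=0$. Write $M_n(\hat\theta_n)=M_n(\theta)+D_n(\hat\theta_n-\theta)$, where $D_n$ is the average of $M_n'$ on the segment from $\theta$ to $\hat\theta_n$. By Lemma~\ref{lln}, both $M_n'(\hat\theta_n)$ and $D_n$ converge to $D$. By Lemma~\ref{rank}, the matrix $\Lambda=D^*D$ is invertible. Hence
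\begin{equation}\label{linear}
\sqrt n(\hat\theta_n-\theta)=-\Lambda^{-1}D^*\sqrt n\,M_n(\theta)+o_P(1).
\end{equation}
Now \eqref{Sclt} with $g=Dv$ and the Cram\'er-Wold device give \eqref{clt} with
\begin{equation}\label{Sigma}
\Sigma=\Lambda^{-1}\Omega\Lambda^{-1},
\end{equation}
where $\Omega$ is the symmetric matrix defined by $v^\top\Omega v=\sigma^2(Dv)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{long}]
Slow variation in Zygmund's sense implies that $x^{-\epsilon}L(x)$ is eventually decreasing for each $\epsilon>0$. So $\rho(k)$ eventually decreases to zero, and \eqref{BV} holds. If $G$ is not affine, then $\xi$ is not Gaussian by Lemma~\ref{affine} below, and Theorems~\ref{consist} and~\ref{normal} apply.

If $G$ is affine, then $Y$ is the stationary solution with parameter $\vartheta$ and the Gaussian noise $a_\vartheta(B)a_\theta(B)^{-1}\xi$. The covariance of this noise is the convolution of $\rho$ with a summable sequence, so it satisfies \eqref{BV}.
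\end{proof}

A non-affine function can preserve the normal law on $\R$, so the next lemma uses pairs of observations.

\begin{lem}\label{affine}
Let $Z$ be a centered stationary Gaussian sequence of unit variance. Suppose that its covariance $\rho(k)$ tends to zero and is nonzero for infinitely many $k$. If $(G(Z_t),t\in\Z)$ is Gaussian, then $G$ is almost everywhere affine.
\end{lem}

\begin{proof}
We may assume that $G$ is not constant and that $G(Z_0)$ is standard normal. Let $h_q$ be the orthonormal Hermite polynomials. Write $h_m\circ G=\sum_{q\ge1}c_{m,q}h_q$ for $m\ge1$, and put $\tau(x)=\sum_qc_{1,q}^2x^q$. The Gaussian pair $(G(Z_0),G(Z_k))$ has correlation $\tau(\rho(k))$. Computing $\E[h_m(G(Z_0))h_l(G(Z_k))]$ in two ways, we get
\[
\sum_qc_{m,q}c_{l,q}x^q=\mathbf 1_{\{m=l\}}\tau(x)^m
\]
at every $x=\rho(k)$. These points accumulate at zero, so this is an identity of power series. Thus $c_{m,q}c_{l,q}=0$ for $m\ne l$, and $c_{m,q}^2$ is the coefficient of $x^q$ in $\tau^m$.

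If $c_{1,m}$ and $c_{1,l}$ were both nonzero with $m\ne l$, then $x^{ml}$ would appear in both $\tau^l$ and $\tau^m$. This would give $c_{l,ml}c_{m,ml}\ne0$, a contradiction. Hence $G=\pm h_m$ for a single $m$. For $m\ge2$ we have $\E\exp(h_m(Z_0)^2/4)=\infty$, so $h_m(Z_0)$ is not standard normal. Therefore $m=1$.
\end{proof}

\section{The Confidence Intervals}

\begin{proof}[Proof of Theorem~\ref{student}]
An average over the $j$-th group is, up to boundary terms, a fixed linear combination of the averages up to times $j\ell$ and $(j-1)\ell$. So Lemma~\ref{lln}, the consistency and the expansion \eqref{linear} hold for each group. The convergence of finite-dimensional laws in Proposition~\ref{odd}, with the truncation used for \eqref{Sclt}, shows that the vectors $\sqrt\ell(\hat\theta^{[j]}-\theta)$, $1\le j\le r$, converge jointly to independent $\mathcal N(0,\Sigma)$ vectors. The first assertion follows from the continuous mapping theorem. The second follows from \eqref{Sigma} and Lemma~\ref{positive} below.
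\end{proof}

\begin{lem}\label{positive}
Let $\xi$ be non-Gaussian and satisfy Hypothesis~\ref{H2}(a). Suppose that the components of $Z$ have spectral densities bounded away from zero, and that the support $\mathcal S$ of the law of $\xi_0$ has an accumulation point in $\R$. Then $\sigma^2(Dv)>0$ for every $v\ne0$.
\end{lem}

\begin{proof}
Let $g=Dv$ and assume that $\sigma^2(g)=0$. With $\Phi_k$ as in \eqref{Sn}, collect the blocks that contain the time $0$:
\[
\Gamma(x)=\sum_{k\ge2}\frac1{k!}\sum_{s=-k}^{-1}\Phi_k(x_s^{(k)}),\quad x\in\R^{\Z}.
\]
Since $\sum_kk\norm{g_k}/k!<\infty$, the function $\Gamma$ is bounded and continuous in the product topology. In each coordinate $x_j$, the function $\Phi_k$ has an entire extension bounded by $2\norm{g_k}\exp((\operatorname{Im}x_j)^2)$. So $\Gamma$ is real analytic in $x_0$ and may be differentiated term by term.

By the assumption on the spectral densities, we may write $Z_t=Z_t'+c\,\varepsilon_t$, where $c>0$, $Z'$ is stationary Gaussian, and the $\varepsilon_t$ are i.i.d.\ standard normal vectors independent of $Z'$. Let $\E_t$ denote integration with respect to $\varepsilon_t$ alone. For finite $I\subset\Z$ consider the Hoeffding projections
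\[
\Pi_I=\prod_{t\in I}(1-\E_t)\ \E[\,\cdot\mid Z',\varepsilon_s,s\in I].
\]
They are mutually orthogonal and their sum is the identity.

Put $\Delta=(1-\E_0)\Gamma(\xi)$. For $1\le t\le n$, the variable $(1-\E_t)S_n(g)$ differs from the translate of $\Delta$ by $t$ by at most
\[
\sum_{k>\min(t,\,n-t+1)}\frac{4k\norm{g_k}}{k!}.
\]
If $0\in I$, then $\E S_n(g)^2\ge\sum_{t=1}^n\norm{\Pi_{I+t}(1-\E_t)S_n(g)}_2^2$. Dividing by $n$ and letting $n\to\infty$, we get $\norm{\Pi_I\Delta}_2^2\le\sigma^2(g)=0$. If $0\notin I$, then $\Pi_I\Delta=0$ because $\E_0\Delta=0$. Hence $\Delta=0$.

It follows that $\Gamma(\xi)$ is almost surely unchanged when $\xi_0$ is replaced by $\tilde\xi_0=G(Z_0'+c\,\tilde\varepsilon_0)$, where $\tilde\varepsilon_0$ is an independent copy of $\varepsilon_0$. Any finite family of the $Z_t$, together with $Z_0'+c\,\tilde\varepsilon_0$, is a nondegenerate Gaussian vector. So the law of $(\xi,\tilde\xi_0)$ has support $\mathcal S^{\Z}\times\mathcal S$. By continuity, $\Gamma$ does not depend on $x_0$ on $\mathcal S^{\Z}$. Since $\mathcal S$ has an accumulation point, analyticity gives $\partial\Gamma/\partial x_0=0$ on $\mathcal S^{\Z}$. By stationarity and \eqref{D},
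\[
0=\E\Big[W_0\frac{\partial\Gamma}{\partial x_0}(\xi)\Big]=\sum_{k\ge2}\frac1{k!}\E\big[\nabla\Phi_k(\xi_0^{(k)})\cdot W_0^{(k)}\big]=-\ip g{Dv}=-\norm{Dv}^2.
\]
Lemma~\ref{rank} gives $v=0$.
\end{proof}

\end{document}
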